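# Sharp efficiency comparisons of the big blocks, small blocks and hybrid estimators for Gaussian processes on a lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragea and Smith introduced three block approximations to the Gaussian likelihood and computed their efficiencies, mostly numerically, for two autoregressive models. We treat centred stationary Gaussian processes on $\mathbb Z^d$ with a vector parameter, a positive spectral density and covariances with a finite first moment. For cubic blocks of side $K$ we expand the asymptotic precision of all three estimators, with exact leading coefficients. The small blocks estimator loses $O(K^{-1})$, and the hybrid changes this loss only at order $K^{-d-2}$, sometimes for the worse. No correction based on block means can gain a larger order. We then let the correlation range exceed the block side. For the variance of a Matérn process with known range and smoothness $\nu$, in dimension $d\ge2$, we find the small blocks and hybrid losses up to constant factors. The hybrid can then be better by an unbounded factor if and only if $\nu\le1$. For the planar exponential model on a fixed domain with $N$ sites, it is efficient once blocks contain many more than $\log N$ sites, whereas small blocks need many more than $\sqrt N$.

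*AMS subject classification:* 62M30; 62M40; 62F12

*Keywords:* Approximate likelihood; Godambe information; Toeplitz operators; Matérn covariance; Fixed-domain asymptotics

## 1. Introduction

Let a centred stationary Gaussian process on $\mathbb Z^d$ have covariance function $\gamma_\theta$, $\theta\in\mathbb R^p$. Its values on $\{1,\dots,nK\}^d$ form a vector $X\sim\mathcal N(0,\Sigma(\theta))$ of length $N=(nK)^d$. Up to a constant, the negative log-likelihood is

$$\ell(\theta)=\tfrac12\log|\Sigma|+\tfrac12X^T\Sigma^{-1}X. \tag{1}$$

General algorithms evaluate (1) in $O(N^3)$ operations, which has prompted many substitutes. These include products of conditional densities [18,16] and of densities of pairs of blocks [9].

Divide the sites into $B=n^d$ cubic blocks of side $K$. Caragea and Smith [5] studied three criteria.

1. The *big blocks* criterion is the likelihood of the block means.
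2. The *small blocks* criterion is the product of the likelihoods of the blocks.
3. The *hybrid* criterion multiplies the first by the conditional likelihood of each block given its own mean.

They obtained asymptotic variances at fixed $K$ for the AR(1) and AR(1)$\times$AR(1) models with one unknown parameter. Numerically, the hybrid was about as efficient as small blocks, although the companion study [4] found it clearly better for rough Matérn processes. General processes, and conditioning on statistics other than block means, were left outside the rigorous theory.

The hybrid has since been used in computer model calibration [7]. Stein [15] showed that independent blocks can outperform low rank approximations in Kullback–Leibler divergence. Mukerjee [13] studied the efficiency of block likelihood for a mean, and Alegría [1] compared block sizes by simulation. On a fixed domain, Bachoc and Lagnoux [2] showed in one dimension that composite likelihoods with bounded conditioning sets can converge slowly, and Castruccio [6] has given a general efficiency theory for the exact likelihood. To our knowledge, the effect of the block means on efficiency has not been determined in either asymptotic framework.

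We prove the following. The first two results assume conditions (C1) and (C2) below, which cover both models of [5].

- Let $W_{\rm sm}(K)$ and $W_{\rm hy}(K)$ be the asymptotic covariance matrices as $n\to\infty$, and let $I$ be the Fisher information per site. Theorem 2 identifies the limits of $K(W_{\rm sm}-I^{-1})$ and $K^{d+2}(W_{\rm hy}-W_{\rm sm})$, and expands the big blocks information.
- Adding any function of the block means to the small blocks score gains at most $O(K^{-d-2})$. With other linear summaries, order $K^{d-1}$ summaries per block are necessary and sufficient to remove a fixed fraction of a loss of order $K^{-1}$ (Theorem 3).
- For the variance of a Matérn process with known correlation function and $d\ge2$, Theorem 4 gives the order of both losses. It holds uniformly for ranges between the side of a block and the side of the domain.

Section 2 develops the tools. Section 3 applies them to a fixed stationary model, and Section 4 treats long ranges. Section 5 discusses the scope of the results.

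## 2. The half-space method

The method replaces the partition into blocks, near each face, by a partition of the lattice into two half-spaces. This idea is familiar from Szegő-type trace asymptotics [19].

### 2.1. Information sandwich

Let $\theta_0$ be the true value and $f_\theta(\omega)=\sum_h\gamma_\theta(h)e^{ih\cdot\omega}$. Sections 2 and 3 assume:

**(C1)** $\gamma_\theta(h)$ is three times continuously differentiable on a neighbourhood of $\theta_0$, and $\sum_h(1+|h|)\sup_\theta|\partial_\theta^a\gamma_\theta(h)|<\infty$ for $|a|\le3$.

**(C2)** At $\theta_0$ we have $f>0$, and $I=\frac12(2\pi)^{-d}\int_{[-\pi,\pi]^d}\nabla\log f\,(\nabla\log f)^Td\omega$ is nonsingular.

In these sections $\nabla$ and $\partial_k$ act on $\theta$, a dot denotes any first derivative in $\theta$, and quantities are evaluated at $\theta_0$. Positive constants $c,C$ do not depend on $n$ or $K$.

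Let $D$ be the block diagonal part of $\Sigma$, and let $O=\Sigma-D$. Let $E$ have columns $K^{-d/2}1_b$, one for each block $b$. Put $M=E^T\Sigma E$, and let $m$ be its common diagonal entry. A conditional density is a ratio of densities. Hence the three negative log-criteria have quadratic parts $\frac12X^TQ_*X$, where

$$Q_{\rm big}=EM^{-1}E^T,\qquad Q_{\rm sm}=D^{-1},\qquad Q_{\rm hy}=D^{-1}-EzE^T,\qquad z=m^{-1}\mathrm{Id}-M^{-1}.$$

For symmetric $A$ write $[A]=\frac12(X^TAX-\operatorname{tr}A\Sigma)$, so that

$$\operatorname{Cov}([A],[A'])=\tfrac12\operatorname{tr}(A\Sigma A'\Sigma). \tag{2}$$

The scores $U_*$ are unbiased and have components $[-\dot Q_*]$. Let $U$ be the exact score. Differentiating $\mathrm E_\theta U_*(\theta)=0$ shows that the expected Hessian is $\operatorname{Cov}(U_*,U)$. This matrix is symmetric and nonnegative, since it is a sum of marginal and conditional Fisher informations. Componentwise,

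$$R:=U-U_{\rm sm}=[\dot Z],\qquad Y:=U_{\rm hy}-U_{\rm sm}=[E\dot zE^T], \tag{3}$$

where $Z=D^{-1}-\Sigma^{-1}=D^{-1}O\Sigma^{-1}$.

Let $\tilde U$ be a centred estimating function with $\tilde H=\operatorname{Cov}(\tilde U,U)$ nonsingular. Its sandwich covariance is $W_N(\tilde U)=N\tilde H^{-1}\operatorname{Var}(\tilde U)\tilde H^{-T}$. With $I_N=\operatorname{Var}U$, expanding the right side gives

$$W_N(\tilde U)-W_N(U)=N\operatorname{Var}\{(\tilde H^{-1}-I_N^{-1})U-\tilde H^{-1}(U-\tilde U)\}. \tag{4}$$

We write $\langle\cdot,\cdot\rangle=\lim_{n\to\infty}N^{-1}\operatorname{Cov}(\cdot,\cdot)$ at fixed $K$. The covariance operator on $\ell^2(\mathbb Z^d)$ is $T$. The letters $D,O,Z,E,M,z$ also denote the operators built from $T$ in place of $\Sigma$.

### 2.2. Consistency and asymptotic normality

**Theorem 1.** *Assume* (C1) *and* (C2).

(a) *Fix $K$. For each criterion, $H_*=\langle U_*,U\rangle$ and $V_*=\langle U_*,U_*\rangle$ exist. If $H_*$ is nonsingular, there are consistent local minimizers with*

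$$\sqrt N(\hat\theta_*-\theta_0)\xrightarrow{d}\mathcal N(0,W_*(K)),\qquad W_*(K)=H_*^{-1}V_*H_*^{-1}.$$

(b) *If $K\to\infty$, with $n$ arbitrary, the small blocks and hybrid estimators have the limit $\mathcal N(0,I^{-1})$.*

The argument is classical; compare [12]. We include it because the central limit theorem in [5, Theorem 2] needs a stronger hypothesis. The form $N^{-1}\sum_{i,j\le N}\xi_i\xi_j$ in independent standard normal variables satisfies its conditions but has a $\chi^2_1$ law. An eigenvalue condition is what is required [8].

**Proof.** Near $\theta_0$, the spectra of $\Sigma,D,M,m$ lie in $[c,C]$, and their derivatives up to order three have bounded operator norms. Indeed, each is a compression of $T$ or a block diagonal part of one.

Fix $K$ and move the origin to a block whose distance from the boundary of the domain tends to infinity. Extend $\Sigma,D,M$ by the identity. These operators and their derivatives converge strongly to their infinite versions. So do their inverses, by uniform positivity, and therefore all products. Thus $N^{-1}$ times each trace (2) converges to the average over one block of the diagonal of the corresponding infinite operator. In particular $\langle U,U\rangle=I$.

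By (2), the score and the Hessian have variances $O(N)$. Third derivatives of the criterion are at most $C(N+|X|^2)=O_p(N)$, uniformly near $\theta_0$. Taylor's formula therefore gives, with probability tending to one, a local minimizer satisfying

$$\sqrt N(\hat\theta_*-\theta_0)=H_*^{-1}N^{-1/2}U_*+o_p(1).$$

A linear combination of components of $U_*$ has the form $\sum_{i\le N}\lambda_i(\xi_i^2-1)$ with $|\lambda_i|\le C$. Lyapunov's theorem proves (a).

At most $N|h|_1/K$ pairs of sites at lag $h$ lie in different blocks. Hence $\|O\|_F^2+\|\dot O\|_F^2\le CN/K$ in Frobenius norm, and $\operatorname{Var}R=O(N/K)$. Also $\operatorname{Var}Y=O(B)$. When $K\to\infty$, the normalized Hessians and score variances thus tend to $I$, and the same argument proves (b). ∎

### 2.3. Quadratic forms concentrated near block faces

A *word* is a finite product of the operators $T,D,T^{-1},D^{-1},\partial_kT,\partial_kD$. A *boundary expression* is a fixed linear combination of products $FOF'$ and $F\dot OF'$, where $F,F'$ are words. Both $Z$ and $\dot Z$ are boundary expressions, and the class is closed under multiplication by words.

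Let $D^{(j)}$ be the block diagonal part of $T$ for the partition into $\{x_j\le0\}$ and $\{x_j\ge1\}$. Obtain $A^{(j)}$ from a boundary expression $A$ by replacing $D$ with $D^{(j)}$. With $e_j$ the $j$th unit vector, define

$$\tau_j(A)=\sum_{u\in\mathbb Z}A^{(j)}_{ue_j,\,ue_j},\qquad \sigma_j(A)=\sum_{u\le0}\ \sum_{y:\,y_j\ge1}A^{(j)}_{ue_j,\,y}.$$

Let $\operatorname{dep}(x)\ge1$ be the maximum-norm distance from $x$ to the complement of its block in $\mathbb Z^d$.

**Lemma 1.** *Let $A$ be a boundary expression. There is a bounded function $\varepsilon(w)$, tending to zero as $w\to\infty$, such that for every $K$, block $b$ and $w\ge0$,*

$$\sum_{x\in b,\ \operatorname{dep}(x)>w}\ \sum_y|A_{xy}|\le\varepsilon(w)K^{d-1}. \tag{5}$$

*This also holds with $\Sigma$ in place of $T$, uniformly in $n$. The series $\tau_j,\sigma_j$ converge absolutely, and as $K\to\infty$,*

$$K^{1-d}\sum_{x\in b}A_{xx}\to\sum_{j=1}^d\tau_j(A),\qquad K(E^TAE)_{0,e_j}\to\sigma_j(A). \tag{6}$$

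**Proof.** We use the following theorem [3,17]; see also [10]. If a boundedly invertible operator $F$ on $\ell^2(\mathbb Z^k)$ satisfies $|F_{xy}|\le\psi(x-y)$ for some $\psi\in\ell^1$, then its inverse satisfies a bound of the same form.

Place $T$, the $D^{(j)}$, the operators $D$ for all $K$, and all the extended matrices $\Sigma$ on separate layers of $\mathbb Z^{d+1}$. Apply the theorem to their direct sum. It follows that each word has a summable envelope $\psi$ independent of $K$ and $n$.

Put $\pi(k)=\sum_{|h|_\infty\ge k}(|\gamma(h)|+|\nabla\gamma(h)|)$. By (C1), $\sum_k\pi(k)<\infty$, and

$$\sum_y|A_{xy}|\le C\sum_u\psi(u)\,\pi(\operatorname{dep}(x-u)).$$

Depth is periodic, and a block has at most $2dK^{d-1}$ sites of each depth. If $\operatorname{dep}(x)>w$ and $|u|_\infty\le w/2$, then $\operatorname{dep}(x-u)>w/2$. This proves (5) with

$$\varepsilon(w)=C\sum_{k>w/2}\pi(k)+C\sum_{|u|_\infty>w/2}\psi(u).$$

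Now fix $w$. All but $o(K^{d-1})$ of the sites of depth at most $w$ are near one face and at distance at least $\sqrt K$ from the others. The exceptions are negligible because absolute row sums are bounded.

Seen from a face normal to $e_j$ at the remaining sites, $D$ and $\dot D$ converge strongly to $D^{(j)}$ and $\dot D^{(j)}$. Inverses and products converge too. By the envelope bound, the corresponding rows of $A$ converge in $\ell^1$ to rows of $A^{(j)}$. This holds along every sequence of such sites, hence uniformly.

The two faces normal to $e_j$ supply the terms $u\le0$ and $u\ge1$ of $\tau_j$. Only the face shared by blocks $0$ and $e_j$ contributes to the second limit. Letting $w\to\infty$ and using (5) gives absolute convergence and (6). ∎

## 3. Application to stationary processes on a lattice

### 3.1. Comparison of the three estimators

Put $f_0=f(0)$ and $a_j=\frac12\sum_h|h_j|\gamma(h)$, both functions of $\theta$. Define $p$-vectors and $p\times p$ matrices by

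$$\alpha_j=f_0\nabla(a_j/f_0^2),\qquad (\beta_j)_k=f_0^{-1}\sigma_j\big(T(\partial_kZ)T\big),$$

$$\Gamma_{kl}=\frac12\sum_j\tau_j\big((\partial_kZ)T(\partial_lZ)T\big),\qquad \Delta=\sum_j(\alpha_j\alpha_j^T-\alpha_j\beta_j^T-\beta_j\alpha_j^T).$$

None of these depends on $K$.

**Theorem 2.** *Assume* (C1) *and* (C2)*, and let $K\to\infty$.*

(a) *There are vectors $\zeta_K\to\nabla\log f_0$ such that $V_{\rm big}=H_{\rm big}$ satisfies*

$$K^dH_{\rm big}=\tfrac12\zeta_K\zeta_K^T+K^{-2}\sum_j\nabla(a_j/f_0)\nabla(a_j/f_0)^T+o(K^{-2}).$$

(b) *$H_{\rm sm}$ is eventually nonsingular, and*

$$W_{\rm sm}(K)=I^{-1}+K^{-1}I^{-1}\Gamma I^{-1}+o(K^{-1}).$$

*If the process at $\theta_0$ is not white noise, $\Gamma$ is positive definite.*

(c) *$H_{\rm hy}$ is eventually nonsingular, and*

$$W_{\rm hy}(K)-W_{\rm sm}(K)=K^{-d-2}I^{-1}\Delta I^{-1}+o(K^{-d-2}).$$

The next three subsections prove the three parts.

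### 3.2. Big blocks estimator

The infinite matrix $M$ is a convolution on the lattice of blocks, with

$$M_{0b}=\sum_h\gamma(h)\prod_j(1-|h_j-Kb_j|/K)_+ .$$

For each $h$, the weights of all $b\ne0$ total at most $|h|_1/K$. For fixed $h$, the weight of $\pm e_j$ is $(\pm h_j)_+/K+O(K^{-2})$, and the other nonzero $b$ have total weight $O(K^{-2})$. Let $S_j$ be the sum of the shifts by $e_j$ and $-e_j$. Dominated convergence gives

$$M=m\,\mathrm{Id}+K^{-1}\sum_ja_jS_j+o(K^{-1}),\qquad m\to f_0, \tag{7}$$

in the convolution algebra $\ell^1(\mathbb Z^d)$. The same argument applies to first derivatives.

The symbol $\mu$ of $M$ therefore satisfies, uniformly in $\omega$,

$$\nabla\log\mu=\nabla\log m+2K^{-1}\sum_j\nabla(a_j/f_0)\cos\omega_j+o(K^{-1}).$$

The criterion is an exact likelihood. So $V_{\rm big}=H_{\rm big}$, and $K^dH_{\rm big}$ is half the average over $\omega$ of $\nabla\log\mu\,(\nabla\log\mu)^T$. Let $\zeta_K$ be the average of $\nabla\log\mu$. Splitting the second moment into squared mean and covariance proves (a).

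### 3.3. Small blocks estimator

By (2), (3) and Lemma 1,

$$I-H_{\rm sm}=\langle R,U\rangle=O(K^{-1}),\qquad K\langle R,R\rangle\to\Gamma .$$

The expansion follows from (4).

Suppose $u^T\Gamma u=0$ with $u\ne0$, and take dots in the direction $u$. Since $\operatorname{tr}(\dot Z\Sigma\dot Z\Sigma)\ge c\operatorname{tr}\dot Z^2$, passing to the limit gives $\sum_j\tau_j(\dot Z^2)=0$. Invariance under translations parallel to the cut yields $\dot Z^{(j)}=0$ for every $j$.

Thus the derivative of $T^{-1}$ equals that of $(D^{(j)})^{-1}$ for every $j$. It is a convolution with no entries across any coordinate cut, so it equals $\kappa\,\mathrm{Id}$. Here $\kappa\ne0$ by (C2). Consequently $\dot T=-\kappa T^2$ and $\dot D^{(j)}=-\kappa(D^{(j)})^2$.

The left sides have equal diagonals, so corresponding rows of $T$ and $D^{(j)}$ have equal Euclidean norms. Hence $T=D^{(j)}$ for all $j$, and the process is white noise. This proves (b).

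### 3.4. Hybrid estimator

A Neumann series gives $z=m^{-2}(M-m\,\mathrm{Id})+O(K^{-2})$ in $\ell^1$, also after differentiation. By (7),

$$\partial_kz=\frac1{Kf_0}\sum_j(\alpha_j)_kS_j+o(K^{-1}),\qquad(\partial_kz)_{00}=O(K^{-2}).$$

By Lemma 1, the symmetric convolution $G_l=E^TT(\partial_lZ)TE$ has entries $O(K^{-1})$, and $K(G_l)_{0,\pm e_j}\to f_0(\beta_j)_l$. Formula (2) now gives

$$
\begin{aligned}
K^d\langle Y_k,U_l\rangle&=\tfrac12\big((\partial_kz)(\partial_lM)\big)_{00}=O(K^{-2}),\\
K^d\langle Y_k,Y_l\rangle&=\tfrac12\big((\partial_kz)M(\partial_lz)M\big)_{00}=K^{-2}\sum_j(\alpha_j)_k(\alpha_j)_l+o(K^{-2}),\\
K^d\langle Y_k,R_l\rangle&=\tfrac12\big((\partial_kz)G_l\big)_{00}=K^{-2}\sum_j(\alpha_j)_k(\beta_j)_l+o(K^{-2}).
\end{aligned}
$$

The matrix $H_{\rm hy}-H_{\rm sm}=\langle Y,U\rangle$ is symmetric. Since $U_{\rm sm}=U-R$,

$$V_{\rm hy}-V_{\rm sm}=2\langle Y,U\rangle+\langle Y,Y\rangle-\langle Y,R\rangle-\langle R,Y\rangle .$$

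Both differences are $O(K^{-d-2})$, and $(H_{\rm sm},V_{\rm sm})\to(I,I)$. The map $(H,V)\mapsto H^{-1}VH^{-1}$ is continuously differentiable near $(I,I)$, where its derivative is $I^{-1}(dV-2\,dH)I^{-1}$. The terms $\langle Y,U\rangle$ cancel, and (c) follows. ∎

### 3.5. Other conditioning choices

A hybrid built on any linear summaries has a score equal to $U_{\rm sm}$ plus a function of those summaries. The next result bounds all such constructions at once.

**Theorem 3.** *Assume* (C1) *and* (C2)*. The following hold for all sufficiently large $K$ and all $n$, in the order of symmetric matrices.*

(a) *Let $\tilde U=AU_{\rm sm}+\xi$, where $A$ is a $p\times p$ matrix and $\xi$ is any centred square-integrable function of $r$ linear combinations of $X$. If $\operatorname{Cov}(\tilde U,U)$ is nonsingular, then*

$$W_N(\tilde U)\ge W_N(U_{\rm sm})-C(r/N)\,\mathrm{Id}.$$

*If the linear combinations are the block means, $r/N$ can be replaced by $K^{-d-2}$. The constant depends only on the model.*

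(b) *Let $U_w$ be the score of the hybrid whose summaries are the observations of depth at most $w$, of which there are at most $2dwK^{d-1}$ per block. Then*

$$W_N(U_w)\le W_N(U)+\varepsilon'(w)K^{-1}\mathrm{Id},\qquad \varepsilon'(w)\to0\ \text{ as } w\to\infty.$$

**Proof.** (a) Put $H=\operatorname{Cov}(U_{\rm sm},U)$ and $V=\operatorname{Var}U_{\rm sm}$. Their eigenvalues lie in $[cN,CN]$ for large $K$, and $H-V=O(N/K)$ by (5). Since $W_N(U_{\rm sm})$ is bounded, we may assume that $r/N$ is small.

Let $P$ be conditional expectation given the summaries. They are equivalent to $\Pi\Sigma^{-1/2}X$ for an orthogonal projection $\Pi$ of rank at most $r$. Thus, for symmetric $F$,

$$\operatorname{Var}P[F]=\tfrac12\|\Pi\Sigma^{1/2}F\Sigma^{1/2}\Pi\|_F^2\le Cr\|F\|^2. \tag{8}$$

In particular $\|Pa^TU_{\rm sm}\|_2\le\frac12\|a^TU_{\rm sm}\|_2$ for all $a\in\mathbb R^p$.

Let $\mathcal S$ be the space of variables $s=a^TU_{\rm sm}+\eta$, with $\eta$ a centred square-integrable function of the summaries. The last inequality shows that $\|\eta\|_2\le2\|s\|_2$ and that $\mathcal S$ is closed. Let $P_{\mathcal S}$ be the projection onto it. The Cauchy–Schwarz inequality, as in the theory of optimal estimating functions [11], gives

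$$W_N(\tilde U)\ge N(\operatorname{Var}P_{\mathcal S}U)^{-1}.$$

The residual $R^*=U-HV^{-1}U_{\rm sm}$ is uncorrelated with $U_{\rm sm}$. Hence

$$|\operatorname{Cov}(R^*_k,s)|=|\operatorname{Cov}(PR^*_k,\eta)|\le2\|PR^*_k\|_2\|s\|_2,$$

and therefore

$$\operatorname{Var}P_{\mathcal S}U\le HV^{-1}H+C\max_k\|PR_k^*\|_2^2\ \mathrm{Id}.$$

The maximum is $O(r)$ by (8), and inversion proves the first claim.

For block means, (8) becomes

$$\operatorname{Var}PR_k=\tfrac12\|M^{-1/2}E^T\Sigma(\partial_kZ)\Sigma EM^{-1/2}\|_F^2\le CB/K^2,$$

because each row of $E^T\Sigma(\partial_kZ)\Sigma E$ has absolute sum $O(1/K)$ by (5). Moreover $R^*=R+(V-H)V^{-1}U_{\rm sm}$, and the matrix coefficient is $O(1/K)$. So $\|PR_k^*\|_2^2\le CB/K^2=CNK^{-d-2}$, as required.

(b) Let $J$ be the set of sites of depth greater than $w$. If $J$ is empty, then $U_w=U$. Otherwise, under a precision matrix $Q$, the conditional density of $X_J$ given the other observations has quadratic form $\Phi(Q)=Q_{J\cdot}^TQ_{JJ}^{-1}Q_{J\cdot}$.

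The components of $U-U_w$ are the centred forms of the derivatives of $\Phi(D^{-1})-\Phi(\Sigma^{-1})$. All factors have bounded operator norms. Telescoping the products and applying (5) gives

$$\|\operatorname{Var}(U-U_w)\|\le C\Big(\|Z_{J\cdot}\|_F^2+\sum_k\|\partial_kZ_{J\cdot}\|_F^2\Big)\le C\varepsilon(w)N/K.$$

By Cauchy–Schwarz, $\|\operatorname{Cov}(U_w,U)-I_N\|\le CN(\varepsilon(w)/K)^{1/2}$. Now apply (4). ∎

Thus $o(K^{d-1})$ summaries per block cannot reduce the leading loss. For $d\ge2$ this covers the alternatives raised in [5], namely a single observation or the mean of a subset of each block.

### 3.6. Autoregressive processes

Let $\gamma(h)=\prod_j\gamma_0\phi^{|h_j|}$, where $|\phi|<1$ and $\gamma_0=(1-\phi^2)^{-1}$. The models of [5] are the cases $d=1,2$. Here $I=d\gamma_0$, $f_0=(1-\phi)^{-2d}$ and $a_j/f_0=\phi\gamma_0$, so

$$\alpha_j=\gamma_0^2\{1+\phi^2-2d\phi(1+\phi)\}.$$

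Separate the $j$th coordinate by writing $T=T_1\otimes T_\perp$. Then $Z^{(j)}=Z_1\otimes T_\perp^{-1}$, where $Z_1$ is supported on $\{0,1\}^2$ and equals $\begin{pmatrix}-\phi^2&\phi\\ \phi&-\phi^2\end{pmatrix}$ there. Multiplication of $2\times2$ matrices gives

$$\tfrac12\operatorname{tr}(\dot Z_1T_1)^2=\gamma_0^2(1-3\phi^2+4\phi^4),\qquad \operatorname{tr}(Z_1T_1)^2=2\phi^2 .$$

The entries of $T_1\dot Z_1T_1$ and $T_1Z_1T_1$ with $x\le0<y$ sum to $\gamma_0^2(1-3\phi^2)/(1-\phi)^2$ and $\phi\gamma_0/(1-\phi)^2$. The symbol of $T_\perp^{-1}\dot T_\perp$ has mean zero, mean square $2(d-1)\gamma_0$, and value $2(d-1)/(1-\phi)$ at the origin. Hence

$$\beta_j=\gamma_0^2\{1-3\phi^2-2(d-1)\phi(1+\phi)\}.$$

For the efficiencies $e_*=1/(IW_*)$, Theorem 2 becomes

$$K(1-e_{\rm sm})\to\frac{1-3\phi^2+4\phi^4}{1-\phi^2}+2(d-1)\phi^2,$$

$$K^{d+2}(e_{\rm hy}-e_{\rm sm})\to\frac{\{1+\phi^2-2d\phi(1+\phi)\}\{1+4\phi-3\phi^2-2d\phi(1+\phi)\}}{(1-\phi^2)^3}.$$

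The second limit equals one at $\phi=0$, so the order $K^{-d-2}$ in Theorems 2 and 3 is attained in every dimension. For $d=1$ the limit is negative when $\phi<(1-\sqrt6)/5$ or $\sqrt2-1<\phi<(1+\sqrt6)/5$. For these values, the hybrid is strictly less efficient than small blocks for all large $K$.

## 4. Application to Matérn processes with a long range

### 4.1. The model and the two losses

Let $\gamma(x)=\theta\,\mathcal C(x/\rho)$, where the Matérn correlation is

$$\mathcal C(x)=\frac2{\Gamma(\nu)}\int_0^\infty r^{2\nu}e^{-r^2}G_r(x)\,\frac{dr}r,\qquad G_r(x)=e^{-|x|^2/(4r^2)}. \tag{9}$$

The range $\rho$ and smoothness $\nu$ are known. The small blocks and hybrid estimators of $\theta$ are $\hat\theta_*=N^{-1}X^TQ_*X$, with $Q_*$ computed at $\theta=1$. Both are unbiased. Define

$$L_*=\operatorname{Var}\hat\theta_*/\operatorname{Var}\hat\theta_{\rm ML}-1,\qquad t=\rho/K .$$

**Theorem 4.** *Let $d\ge2$, $\nu>0$ and $A\ge1$. There is $K_0$ such that, uniformly over $K\ge K_0$, $n\ge2$ and $1\le t\le An$,*

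$$L_{\rm sm}\asymp\frac1K+\frac{t^d}{K^d},\qquad L_{\rm hy}\asymp\frac1K+\frac{\Psi(t)}{K^d},$$

*where*

$$\Psi(t)=\begin{cases}t^{\,d-4\min(\nu,1-\nu)}&\nu<1,\ (d,\nu)\ne(2,\frac12),\\ \log2t&(d,\nu)=(2,\frac12),\\ t^d/(\log2t)^2&\nu=1,\\ t^d&\nu>1.\end{cases}$$

*The implied constants and $K_0$ depend only on $d,\nu,A$.*

For the proof, take $\theta=1$ and rescale the range to one. We then observe a field $X(x)$, $x\in\mathbb R^d$, on a grid of spacing $\delta=1/\rho$, and the blocks have side $h=1/t$. Derivatives are now spatial.

Put $\lambda=\log(2/h)$. Let $v(h)$ be $h^{2\nu}$, $h^2\lambda$ or $h^2$ according as $\nu<1$, $\nu=1$ or $\nu>1$. As $x\to0$ [14, Section 2.7],

$$\mathcal C(x)=\text{a polynomial of degree at most }2\nu+c_\nu|x|^{2\nu}+o(|x|^{2\nu}),\qquad c_\nu\ne0, \tag{10}$$

with an extra factor $\log|x|$ in the middle term for integer $\nu$. In particular $1-\mathcal C(x)=O(v(h))$ when $|x|=O(h)$.

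Work in the $N$-dimensional span of the observations, with covariance as inner product. Let $P_b$ project onto the span of block $b$, and $P_b^0$ onto the part of that span orthogonal to the block mean $\bar X_b$. Let $\bar P$ project onto the span of all block means. Set

$$w=\sum_{b\ne c}\operatorname{tr}(P_bP_c),\qquad w^0=\sum_{b\ne c}\operatorname{tr}(P^0_bP^0_c).$$

The two quadratic forms correspond to the operators $\sum_bP_b$ and $\bar P+\sum_bP_b^0$, each of trace $N$. By (2), $NL_{\rm sm}=w$ and

$$NL_{\rm hy}=\Big\|\bar P+\sum_bP_b^0-\mathrm{Id}\Big\|_F^2=w^0+2\sum_b\operatorname{tr}(\bar PP_b^0).$$

Since $\|\sum_bP_b^0-\mathrm{Id}\|_F^2=B+w^0$, we have $w^0\le NL_{\rm hy}\le4B+2w^0$. It therefore suffices to prove

$$w\asymp B(K^{d-1}+t^d),\qquad w^0\asymp B(K^{d-1}+\Psi(t)). \tag{11}$$

### 4.2. Estimates within one block

The spectral density is proportional to $(1+|\omega|^2)^{-s}$, where $s=\nu+d/2$. Hence the functions $g(x)=\operatorname{Cov}(X(x),\zeta)$, with $\zeta$ in the closed span of the field, form the Sobolev space $H^s$. We normalize its norm so that $\|g\|_{H^s}=\|\zeta\|_2$. Fourier transformation gives

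$$\|g(\cdot/r)\|_{H^\sigma}\le r^{d/2-\sigma}\|g\|_{H^\sigma}\qquad(0<r\le1,\ \sigma\ge0). \tag{12}$$

Let $J_bg$ be the element of the span of block $b$ whose covariance with $X(x)$ is $g(x)$ at every site of $b$. Put $J_b^0=P_b^0J_b$. Then $\|J_bg\|$ is at most the $H^s$ norm of any function that agrees with $g$ on those sites. Expanding in orthonormal bases gives

$$\operatorname{tr}(P_bP_c)=\|(J_b\otimes J_c)\,\mathcal C(x-y)\|^2, \tag{13}$$

and the same identity with superscripts $0$. Let $q=\lceil s\rceil$, and let $\square_b$ be the cube of side $2h$ concentric with $b$.

**Lemma 2.** *For smooth $g$, with $\omega_i=h^{(i-\nu)_+}$,*

$$\|J_bg\|^2\le C\sum_{i=0}^{q+d}\omega_i^2\,h^{-d}\int_{\square_b}|\nabla^ig|^2 .$$

*For $J_b^0$, we may replace $\omega_0$ by $h^\nu$ if $\nu<1$, and both $\omega_0$ and $\omega_1$ by $\lambda^{-1/2}$ if $\nu=1$.*

**Proof.** Centre $b$ at the origin. Let $\chi$ be smooth, equal to one on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. A monomial $x^a$ has the extensions $x^a\chi(x/r)$, $h\le r\le1$. Taking $r=h$ or $r=1$ in (12) gives $\|J_bx^a\|\le Ch^{(|a|-\nu)_+}$.

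We first establish the improved weights for monomials. Suppose $\nu=1$, and put $u_r=x_j\chi(x/r)$. For $r\le r'$, (12) gives

$$|\langle u_r,u_{r'}\rangle_{H^s}|\le C\|u_r\|_{H^{s-1/2}}\|u_{r'}\|_{H^{s+1/2}}\le C(r/r')^{1/2}.$$

Averaging over dyadic $r\in[h,1]$ shows that $\|J_bx_j\|^2\le C/\lambda$.

For the constant function,

$$\|J_b^01\|^2=\|J_b1\|^2-1/\operatorname{Var}\bar X_b\le\|J_b1\|^2-1 .$$

Let $\varphi_h$ be a fixed smooth compactly supported probability density, rescaled to width $h$. Put $g_0=\mathcal C*\varphi_h$ and $g_1=\chi(\cdot/h)(1-g_0)$. Then $g_0+g_1=1$ on $b$, and $\|g_0\|_{H^s}^2=\operatorname{Var}\int X\varphi_h\le1$.

The $i$th derivatives of $1-g_0=(1-\mathcal C)*\varphi_h$ are $O(v(h)h^{-i})$ on $\square_b$. Thus $\|g_1\|_{H^s}\le Cv(h)h^{-\nu}$ by (12), while $\langle g_0,g_1\rangle_{H^s}=\int g_1\varphi_h=O(v(h))$. Therefore

$$\|J_b^01\|^2\le C\{v(h)+v(h)^2h^{-2\nu}\}.$$

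This is $O(h^{2\nu})$ for $\nu<1$ and $O(1/\lambda)$ for $\nu=1$.

For general $g$, subtract its Taylor polynomial of degree $q-1$. The remainder, multiplied by $\chi(\cdot/h)$, has $H^s$ norm at most $Ch^{q-\nu}\sup_{\square_b}|\nabla^qg|$. In each case the norm to be estimated is thus at most $C\sum_{i\le q}\omega_i\sup_{\square_b}|\nabla^ig|$. Finish with the Sobolev inequality

$$\sup_{\square_b}|u|^2\le C\sum_{j\le d}h^{2j-d}\int_{\square_b}|\nabla^ju|^2,$$

noting that $h\omega_i\le C\omega_{i+1}$ for each choice of weights. ∎

### 4.3. Upper bounds

Let the centres of $b$ and $c$ differ by $hk$, where $k\in\mathbb Z^d\setminus\{0\}$. Insert (9) into (13) and apply Minkowski's inequality. We bound the contributions of three ranges of $r$ to the square root of (13). The first two bounds also apply to $J^0$, since projections reduce norms.

*Scales $r\le\delta$.* Interpolation by disjoint bumps of width $\delta$, with (12), gives $\|J_bg\|\le C\delta^{-\nu}\|g\|_{\ell^2(b)}$. Also $G_r\le G_\delta$, and

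$$\sum_{x\in b,\,y\in c}G_\delta(x-y)^2\le CK^{d-1}e^{-c|k|}.$$

These scales contribute at most $CK^{(d-1)/2}e^{-c|k|}$.

*Scales $\delta<r\le h$.* Choose $\chi_b$ equal to one on the cube of side $h$ occupied by $b$, supported within $r/4$ of it in each coordinate, with $i$th derivatives $O(r^{-i})$. Put $F(x,y)=\chi_b(x)\chi_c(y)G_r(x-y)$. Applying (12) in each variable,

$$\|(J_b\otimes J_c)G_r\|^2\le Cr^{-4\nu}\|F(r\cdot,r\cdot)\|^2_{H^{2q}(\mathbb R^{2d})}\le Cr^{-4\nu-2d}\iint_{\operatorname{supp}F}e^{-|x-y|^2/(8r^2)}\,dx\,dy .$$

A coordinate in which $|k_j|$ is largest contributes at most $Cr^2e^{-c|k|}$ to the integral. Each other coordinate contributes at most $Chr$. These scales therefore contribute at most

$$Ce^{-c|k|}\int_\delta^h(h/r)^{(d-1)/2}\,\frac{dr}r\le CK^{(d-1)/2}e^{-c|k|}.$$

*Scales $r>h$.* On $\square_b\times\square_c$ we have $|\nabla^iG_r(x-y)|\le Cr^{-i}e^{-ch^2|k|^2/r^2}$. Lemma 2, applied in $x$ and then in $y$, bounds the contribution by a constant times

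$$\mathcal J_k=\int_h^\infty\Omega(r)^2e^{-r^2-ch^2|k|^2/r^2}\,\frac{dr}r,\qquad\Omega(r)=\sum_i\omega_ir^{\nu-i}.$$

Use $r^2+ch^2|k|^2/r^2\ge c'h|k|$ on half of the exponent and integrate the other half. Up to constants, this gives the following bounds.

| Case | $\Omega(r)$ | $e^{ch\lvert k\rvert}\mathcal J_k$ |
|---|---|---|
| $J$ or $J^0$, any $\nu$ | $(1+r)^\nu$ | $1+\lvert\log(h\lvert k\rvert)\rvert$ |
| $J^0$, $\nu<1$ | $(hr)^\nu+(h/r)^{1-\nu}$ | $h^{2\nu}+\lvert k\rvert^{2\nu-2}$ |
| $J^0$, $\nu=1$ | $\lambda^{-1/2}(1+r)+h/r$ | $\lambda^{-1}(1+\lvert\log(h\lvert k\rvert)\rvert)+\lvert k\rvert^{-2}$ |

Comparison with integrals shows that $\sum_{k\ne0}e^{-ch|k|}(1+|\log(h|k|)|)^2\le Ct^d$. Likewise $\sum_{k\ne0}e^{-ch|k|}|k|^{-a}$ is $O(t^{d-a})$ for $0\le a<d$ and $O(\lambda)$ for $a=d$.

For the second row, use $a=4\min(\nu,1-\nu)\le d$, where equality requires $(d,\nu)=(2,\frac12)$. For the third row, use $|k|^{-4}\le|k|^{-1}$ and $t^{d-1}\le Ct^d/\lambda^2$. We find that $\sum_k\mathcal J_k^2$ is $O(t^d)$ for $J$ and $O(\Psi(t))$ for $J^0$. This proves the upper bounds in (11).

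### 4.4. Lower bounds

*Adjacent blocks.* For $x\in\mathbb Z^d$, let $\eta_x$ be $\delta^{-\nu}$ times the $q$th difference of $X(\delta x)$ in $x_1$. Its spectral density is a constant multiple of

$$|2\sin(\omega_1/2)|^{2q}\sum_{l\in\mathbb Z^d}(\delta^2+|\omega+2\pi l|^2)^{-s},$$

which is bounded uniformly in $\delta$. So the sum of $\eta_x\otimes\eta_x$, over differences formed within $b$, is at most $CP_b$. It follows that

$$\operatorname{tr}(P_bP_c)\ge c\sum_{x,y}\operatorname{Cov}(\eta_x,\eta_y)^2,$$

where the sum runs over differences formed within $b$ and $c$, respectively.

Consider the lag $(u,1,0,\dots,0)$. By (10), as $\delta\to0$ its covariance tends to a nonzero multiple of the $2q$th central difference of $(1+u^2)^\nu$, with an extra factor $\log(1+u^2)$ for integer $\nu$. This function is not a polynomial on $\mathbb Z$, since no even polynomial has its growth. So the limit is nonzero for some fixed integer $u$.

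If $c=b+e_2$, at least $cK^{d-1}$ pairs have this lag. Since $\delta\le1/K$, we get $\operatorname{tr}(P_bP_c)\ge cK^{d-1}$ for $K\ge K_0$. Removing the two block means lowers this trace by at most two. Thus, after increasing $K_0$,

$$w,\ w^0\ge cBK^{d-1}. \tag{14}$$

This settles bounded $t$, so assume from now on that $t$ is large.

*Distant blocks.* Choose a unit vector $\xi_b$ in the range of $P_b$ or $P_b^0$, as appropriate. The corresponding trace for $b,c$ is at least $\operatorname{Cov}(\xi_b,\xi_c)^2$.

Form disjoint cubic groups with $\lfloor t/A\rfloor$ blocks per side, covering at least $2^{-d}B$ blocks. Each group lies in a unit cube. Using a smooth cutoff, we can find $\zeta$ of bounded variance whose covariance function $g$ on that cube is $1$, or alternatively $x_1$ minus a constant. The Frobenius norm of $\sum_b\xi_b\otimes\xi_b$ dominates its operator norm. Within a group this gives

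$$\sum_{b,c}\operatorname{Cov}(\xi_b,\xi_c)^2\ge c\Big(\sum_b\operatorname{Cov}(\xi_b,\zeta)^2\Big)^2 .$$

Consequently, if $\operatorname{Cov}(\xi_b,\zeta)^2\ge c\mu$ for all $b$, then $w$ or $w^0$ is at least

$$cBt^d\mu^2-B. \tag{15}$$

We make three choices.

1. For small blocks, take one observation as $\xi_b$, and $g=1$. Then $\mu=1$.

2. For the hybrid with $\nu\ge\frac12$, normalize $X(x)-X(x')$, where $x,x'$ are mirror images on the two faces normal to $e_1$. By symmetry this contrast is orthogonal to $\bar X_b$. Its variance is $O(v(h))$, so linear $g$ gives $\mu=h^2/v(h)$.

3. For the hybrid with $\nu<\frac12$, normalize the residual of a corner observation $X(x)$ after regression on $\bar X_b$. The residual has variance $O(h^{2\nu})$. For $g=1$, its covariance with $\zeta$ is $1-\operatorname{Cov}(X(x),\bar X_b)/\operatorname{Var}\bar X_b$. By (10), as $K,t\to\infty$ this is asymptotic to
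$$|c_\nu|h^{2\nu}\big(\mathrm E|u|^{2\nu}-\mathrm E|u-u'|^{2\nu}\big),$$
where $u,u'$ are independent and uniform on $[0,1]^d$. The bracket is positive because each $|u_j-u_j'|$ is strictly stochastically smaller than $u_j$. Hence $\mu=h^{2\nu}$.

Together, (14) and (15) give the lower bounds in (11), except for the hybrid at $(d,\nu)=(2,\frac12)$.

In that case $\mathcal C(y)=e^{-|y|}$, and

$$-\partial_1^2\mathcal C(y)=e^{-|y|}\big(y_2^2/|y|^3-y_1^2/|y|^2\big)\ge c/|y|$$

when $|y_1|\le2|y_2|$ and $|y|$ is small. Use translates of the contrast in choice 2. Its step is $l=(K-1)\delta\in[h/2,h]$ and its variance is at most $2h$. Two such contrasts at block lag $k$ with $k_2\ne0$ have covariance $-l^2\partial_1^2\mathcal C(hk+\vartheta le_1)$ for some $|\vartheta|\le1$.

Hence $\operatorname{Cov}(\xi_b,\xi_c)\ge c/|k|$ whenever $|k_1|\le|k_2|$ and $0<|k|\le\epsilon t$, for a small fixed $\epsilon$. Since $t\le An$, we can choose $\epsilon$ so that every block has a full quadrant of these lags inside the domain. Summing squares gives $w^0\ge cB\log t$. This proves (11) and Theorem 4. ∎

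### 4.5. Conclusions for a fixed domain

Sampling a fixed domain ever more densely corresponds to $\rho\asymp nK$, that is, $t\asymp n$. Let $n,K\to\infty$. By (2),

$$N\,\mathrm E(\hat\theta_*-\hat\theta_{\rm ML})^2=2\theta^2L_*,$$

and $\hat\theta_{\rm ML}\sim\theta\chi^2_N/N$. So an estimator with $L_*\to0$ has the efficient limit $\mathcal N(0,2\theta^2)$. By Theorem 4, $L_*\to0$ if and only if the number $K^d$ of sites per block, divided by the following threshold, tends to infinity. Here $\kappa=\min(\nu,1-\nu)$.

| Estimator | Smoothness | Threshold |
|---|---|---|
| Small blocks | any $\nu$ | $N^{1/2}$ |
| Hybrid | $\nu<1$, $(d,\nu)\ne(2,\frac12)$ | $N^{(d-4\kappa)/(2d-4\kappa)}$ |
| Hybrid | $(d,\nu)=(2,\frac12)$ | $\log N$ |
| Hybrid | $\nu=1$ | $N^{1/2}/\log N$ |
| Hybrid | $\nu>1$ | $N^{1/2}$ |

Dense factorization of every block separately takes order $BK^{3d}$ operations. With this count, the $O(N^2)$ budget of [5] requires $K^d=O(\sqrt N)$. Within it, the small blocks estimator cannot be efficient, and the hybrid can be efficient exactly when $\nu\le1$.

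## 5. Further discussion and concluding remarks

The two regimes offer an explanation of the numerical findings in [4,5]. When blocks are wider than the range, information is lost along their faces, and block means recover almost none of it. When the range spans many blocks, the small blocks criterion counts the local level of the field once in every block. Conditioning on the mean largely corrects this for rough fields. For differentiable fields the local gradient is also counted repeatedly, and the order of the loss is unchanged.

All results assume a known zero mean and a regular grid. Theorem 2 lets the number of blocks tend to infinity before the block side does, while Theorems 3 and 4 are finite-sample statements. Theorem 3(b) concerns information only, since the likelihood of all boundary layers may itself be expensive. Theorem 4 gives orders rather than constants, and it does not cover joint estimation of the range or smoothness.
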